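# An Exact Relevance Threshold for Improving the Mean of a Symmetric Sample with Auxiliary Observations of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when auxiliary observations with unknown distributions permit a uniform reduction in the mean squared error of a sample mean. The target sample has size $m$ and comes from an unknown density with finite variance, symmetric about $\theta$. The auxiliary observations have unknown densities and are independent of each other and of the sample. Each has a *relevance* in $[0,1]$, defined by a shape condition to the left of $\theta$. Every density has relevance 0, and every unimodal density with mode at least $\theta$ has relevance 1.

We prove that the sample mean is inadmissible if and only if $m\ge3$ and the relevances add up to more than one. The dominating estimator is explicit and needs only a lower bound on this sum. Two observations of relevance 1 therefore suffice, even when hidden among arbitrary ones, while a single one does not. If all auxiliary observations have relevance 1, a translation equivariant improvement needs exactly three of them.

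For a normal target with known variance the threshold is the same, with no condition on $m$. For such a target and an equally large, symmetric unimodal auxiliary sample centred at or above $\theta$, we give an estimator that dominates the sample mean for every $m\ge5$. When the auxiliary observations are i.i.d. with finite variance, it has asymptotically the risk of the restricted MLE that knows both variances.

*Key words:* admissibility; auxiliary data; order restrictions; relevance weighting; unimodality; unknown variances.

*AMS classifications:* 62C15; 62F30; 62G05; 62C20.

## 1 Introduction

An investigator who wants to estimate the mean of one population often has data from others as well. Van Eeden and Zidek (1998) ask whether such data are of value, and how their bias can be exchanged for precision. They study independent observations $Y_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i=1,2$, with known variances and $\theta_1\le\theta_2$. There the restricted MLE and the Pitman estimator both dominate $Y_1$.

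Both estimators use the precision of the auxiliary observation. The estimator $\min(Y_1,Y_2)$ does not, but it dominates $Y_1$ only when $\sigma_2\le\sigma_1$. Question 4 of that report asks for something like it when $\sigma_2>\sigma_1$. Behind that question lies a broader one. The distribution of data from another population is rarely known. How little may be known about it before the data become useless?

We answer this question exactly on a scale of nonparametric models. An order restriction on the centres of otherwise arbitrary symmetric distributions is useless, however many auxiliary observations there are. An order restriction on the modes of unimodal distributions is useful as soon as there are two. No bound on their bias, variance or tails is required. More generally, each observation contributes an amount between 0 and 1, and the data become useful when the total exceeds 1.

The closest earlier results assume considerably more.

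* For ordered means, Cohen and Sackrowitz (1970) treat normal populations with known variances, and also populations with identical symmetric densities. Lee (1981) treats the normal MLE. Garg and Misra (2021, 2023) treat bivariate location families with a specified density, or with a symmetry linking the two coordinates. Oono and Shinozaki (2005) allow unknown, unequal variances in normal samples.
* For *equal* means, Brown and Cohen (1974) improve on a normal sample mean by using three or more normal observations of unknown variance. Cohen (1976) treats non-normal populations with a common location.
* When the bias is unrestricted, uniform improvements rest on the Stein effect and need a vector target. See Green and Strawderman (1991) and, recently, Wang and Lin (2026).

I know of no earlier uniform improvement for a scalar target under an order restriction in which the shape, scale and bias of the auxiliary populations are all unknown.

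Section 2 defines relevance. Section 3 introduces the estimators and poses four questions, which Section 4 answers. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 The Relevance of an Auxiliary Observation

We observe a target sample $X_1,\dots,X_m$ with mean $Y$, and auxiliary observations $Z_1,\dots,Z_k$, $k\ge1$. All these variables are independent and all have Lebesgue densities. We estimate $\theta$ under squared error loss. Two models for the target are considered.

**(S)** The $X_i$ are i.i.d. with an unknown density that is symmetric about $\theta$ and has finite variance.

**(N)** The $X_i$ are i.i.d. $\mathcal N(\theta,\sigma_1^2)$ with $\sigma_1$ known. We write $\sigma^2=\sigma_1^2/m$.

The auxiliary observations are tied to $\theta$ as follows.

**Definition 2.1** *A variable with density $g$ and distribution function $G$ has relevance $r\in[0,1]$ for $\theta$ if, for every $a<\theta$,*

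$$g(z)\ge r\,\frac{G(z)-G(a)}{z-a}\qquad\text{for almost all }z\in(a,\theta).\tag{2.1}$$

In words, to the left of $\theta$ the density never falls below $r$ times its average over a preceding interval. Nothing is assumed to the right of $\theta$. Differentiation shows that (2.1) holds exactly when

$$z\mapsto\frac{G(z)-G(a)}{(z-a)^r}\quad\text{is nondecreasing on }(a,\theta].\tag{2.2}$$

The property is preserved when $r$ or $\theta$ is decreased. Analysts know it as a one-sided $A_1$ condition (Sawyer 1986). Here are some examples.

1. Every density has relevance 0.
2. A unimodal density with mode at least $\theta$ has relevance 1. This includes every normal density with mean at least $\theta$.
3. A unimodal density with $g(\theta)\ge r\sup g$ has relevance $r$. Indeed, (2.1) is clear to the left of the mode, and $g(z)\ge g(\theta)$ between the mode and $\theta$. So a normal observation whose mean is at most $b$ of its own standard deviations *below* $\theta$ has relevance $e^{-b^2/2}$.
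4. A log-concave density with mean at least $\theta$ has relevance $1/e$. This follows from Example 3, because such a density is at least $e^{-1}\sup g$ at its mean (Fradelizi 1997).

Given a *profile* $(\kappa_1,\dots,\kappa_k)\in[0,1]^k$, our model consists of all distributions satisfying (S), or (N), in which each $Z_i$ has relevance $\kappa_i$ for $\theta$. The *total relevance* is

$$\kappa=\kappa_1+\dots+\kappa_k .$$

Domination and admissibility refer to this model unless another is named.

## 3 Trading Bias for Precision

Put

$$L=\min_iZ_i,\qquad M=\max_iZ_i,\qquad v^2=\frac1{m^2}\sum_{i=1}^m(X_i-Y)^2 .$$

For $\kappa>1$ put $q=\min(1,\kappa-1)$, and fix any real number $a$ before seeing the data. Our estimator for model (S) is

$$\delta_a=Y-\frac q{32}\,\frac{v^2(Y-a)}{v^2+(Y-a)^2}\;I\Big(a<L,\ M\le\frac{a+Y}2\Big).\tag{3.1}$$

Apart from the indicator, this is shrinkage towards $a$ in the manner of Thompson (1968). The weight has the form used in the weighted likelihood estimator of van Eeden and Zidek. The auxiliary data decide only whether the shrinkage is applied. An arbitrary reference point plays a similar role in confidence intervals based on one unimodal observation (Edelman 1990).

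The role of $\kappa$ can be seen from (3.1). For large $T=Y-a$ the correction decays like $1/T$. By (2.2), the probability that it is applied grows at least like $T^\kappa$, as long as $a+T/2\le\theta$. If $\kappa>1$, the average correction therefore increases with $Y$ over this range, and tends to cancel the error in $Y$.

Under (N) much larger corrections are possible. With $c=(\kappa-1)(\kappa+2)/2$ and $A=(c+2)/q$, let

$$\delta_a^N=Y-\frac{c\,\sigma^2\,(Y-M)_+}{A\sigma^2+(Y-a)^2}\;I(a<L).\tag{3.2}$$

When $\kappa>2$, the smallest auxiliary observation can serve as the reference point. Define $\delta_L$ and $\delta_L^N$ from (3.1) and (3.2) by replacing $a$ with $L$, dropping the condition $a<L$, and computing $q,c,A$ from $\kappa-1$. These two estimators are translation equivariant. For $\kappa=3$,

$$\delta_L^N=Y-\frac{2\sigma^2}{4\sigma^2+(Y-L)^2}\,(Y-M)_+ .\tag{3.3}$$

This is a weighted average of $Y$ and $\min(Y,M)$ that involves no auxiliary variance.

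Finally, under (N) with $k=m$ and $\bar Z=m^{-1}\sum Z_i$, let

$$\delta^*=Y-\frac{(m-4)\,\sigma_1^2}{\sum_{i=1}^m(X_i-Z_i)^2}\,(Y-\bar Z)_+ .\tag{3.4}$$

These constructions raise the following questions.

**Question 1:** How much total relevance is needed to improve on $Y$?

**Question 2:** Does a translation equivariant improvement need more?

**Question 3:** Could normality make up for having only one auxiliary observation? Could many observations make up for dropping the shape condition?

**Question 4:** Must a guarantee for unknown auxiliary distributions cost efficiency in large samples?

## 4 Ordered Populations of Unknown Form

The first theorem is the main result.

**Theorem 4.1** *Assume (S) and fix a profile. Then $Y$ is inadmissible if and only if $m\ge3$ and $\kappa>1$.*

*In that case, for every $a$, the estimator $\delta_a$ dominates $Y$ simultaneously for all profiles with total relevance at least $\kappa$. Its MSE is strictly smaller than that of $Y$ whenever all the densities are everywhere positive.*

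The statistician therefore need not know which observations are relevant. By the examples of Section 2, each of the following is enough when $m\ge3$, in the presence of any number of arbitrary further observations:

* two unimodal observations with modes at least $\theta$;
* three log-concave observations with means at least $\theta$;
* two normal observations of unknown variances, with means at most one standard deviation below $\theta$.

The admissibility statement holds even if the profile is known. The next theorem shows that knowledge of the target distribution does not move the threshold either.

**Theorem 4.2** *Assume (N), with any $m\ge1$, and fix a profile. Then $Y$ is inadmissible if and only if $\kappa>1$. In that case, for every $a$, the estimator $\delta_a^N$ is minimax and dominates $Y$ simultaneously for all profiles with total relevance at least $\kappa$.*

For equivariant estimators we have the following.

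**Theorem 4.3**

1. *If $\kappa>2$, then $\delta_L$ dominates $Y$ under (S) with $m\ge3$, and $\delta_L^N$ dominates $Y$ under (N). Both statements hold simultaneously for all profiles with total relevance at least $\kappa$.*
2. *If $k\le2$, no translation equivariant estimator dominates $Y$, under either (S) or (N).*

*In particular, suppose that all $\kappa_i=1$, and that $m\ge3$ in case (S). Then $Y$ can be dominated if and only if $k\ge2$. It can be dominated by a translation equivariant estimator if and only if $k\ge3$.*

**Remark 4.1** The constant in (3.1) is small, and $\delta_a$ serves mainly to locate the threshold. Under (N) the gain can be substantial.

Let the $Z_i$ tend to $\theta$ in probability. The reduction in MSE achieved by $\delta_L^N$ then tends to $\frac12\sigma^2Eh(\chi_3^2)$, where $h=2\alpha-\alpha^2$ and $\alpha(u)=c/(A+u)$. For (3.3) the function $h$ is convex, so the limit is at least $\frac12\sigma^2h(3)=\frac{12}{49}\sigma^2$. As $\kappa\to\infty$ the limit tends to $\sigma^2/2$. This is what the restricted MLE gains at the boundary when the upper bound is known exactly.

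Both parts of Question 3 have negative answers.

**Theorem 4.4** *Assume (N). Then $Y$ is admissible in each of the following models for the auxiliary data.*

1. *There is one observation $Z_1\sim\mathcal N(\eta,\tau^2)$, with $\eta\ge\theta$ and $\tau>0$ unknown.*
2. *There are $k$ i.i.d. observations, for any $k$, whose density is known only to be symmetric about some $\eta\ge\theta$.*

When the auxiliary densities are both symmetric and unimodal, the guarantee is asymptotically free.

**Theorem 4.5** *Assume (N) and $k=m\ge5$. Let each $Z_i$ have a symmetric unimodal density with centre $\eta_i\ge\theta$.*

1. *The MSE of $\delta^*$ is strictly smaller than that of $Y$.*
2. *Suppose $Z_i=\theta+\Delta/\sqrt m+\xi_i$, where $\Delta\ge0$ and the $\xi_i$ are i.i.d. from a fixed symmetric unimodal density with mean 0 and variance $\sigma_2^2<\infty$. Then, as $m\to\infty$,*

$$m\,E(\delta^*-\theta)^2\to E\Big(Y_1-\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2}(Y_1-Y_2)_+\Big)^2,$$

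*where $Y_1\sim\mathcal N(0,\sigma_1^2)$ and $Y_2\sim\mathcal N(\Delta,\sigma_2^2)$ are independent.*

This limit is the MSE of the restricted MLE in the problem of van Eeden and Zidek, where both populations are normal and both variances are known.

## 5 Discussion

The value of auxiliary data for a scalar target does not depend on having a parametric model for them. It comes from a limit on how tightly they can cluster below the target, and total relevance measures that limit. The questions of Section 3 stand as follows.

**Question 1.** Theorems 4.1 and 4.2 settle it. The total relevance must exceed one.

**Question 2.** Yes. For observations of relevance 1, Theorem 4.3 raises the required number from two to three. For general profiles, the equivariant problem with $k\ge3$ and $1<\kappa\le2$ remains open.

**Question 3.** No, by Theorem 4.4. Part 1 of that theorem also shows that no estimator free of $\sigma_2$ dominates $Y_1$ for all $\sigma_2$ in the original two-observation problem. With three auxiliary observations, (3.3) is such an estimator, and it is built from the minimum.

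**Question 4.** No, in the setting of Theorem 4.5. I do not know whether the same holds under (S).

The proposed estimators are not claimed to be admissible, nor are their constants claimed to be best possible.

## A Appendix

The *gain* of an estimator $Y-\psi$ is the amount by which it reduces the MSE of $Y$, namely

$$E\{2(Y-\theta)\psi-\psi^2\}.$$

Since the loss is convex, randomized estimators need not be considered.

We use two standard facts. Stein's (1981) identity says that $E(Y-\theta)\psi(Y)=\sigma^2E\psi'(Y)$ for normal $Y$ and Lipschitz $\psi$. Chebyshev's association inequality says that two nonincreasing functions of one random variable have nonnegative covariance.

Four lemmas come first.

**Lemma A.1** *Let the total relevance be at least $\kappa$, let $a<\theta$, and put $F(t)=P(a<L,\ M\le a+t)$. Then $F(t)/t^\kappa$ is nondecreasing on $(0,\theta-a]$.*

Proof. We have $F(t)=\prod_iP(a<Z_i\le a+t)$. Apply (2.2) to each factor. □

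Under (S) we shall condition on the absolute errors, as in Efron (1969). The next lemma supplies the required inequality.

**Lemma A.2** *Let $m\ge3$, let $\epsilon_1,\dots,\epsilon_m$ be independent fair signs, and let $b_1,\dots,b_m$ be constants with $\rho^2=\sum b_i^2>0$. Put $x=|\sum\epsilon_ib_i|$ and $v^2=\rho^2-x^2/m$. Then, for every $\ell>0$,*

$$E\,\frac{v^2(x^2-v^2/25)}{v^2+(\ell+x)^2}>0 .$$

Proof. By scaling, take $\rho=1$, so that $0\le v^2\le1$. We have $Ex^2=1$ and $Ex^4=3-2\sum b_i^4\le3-2/m$. Hence

$$Ev^2x^2\ge(1-1/m)(1-2/m)\ge2/9 .$$

Since $v^2$ decreases with $x$, Chebyshev's inequality for the law weighted by $x^2$ gives

$$Ev^2x^4\le Ev^2x^2\cdot Ex^4\le3\,Ev^2x^2 .$$

Jensen's inequality for the law weighted by $v^2x^2$ now gives

$$E\frac{v^2x^2}{2+x^2}\ge\frac15Ev^2x^2\ge\frac2{45}.$$

By the Cauchy–Schwarz inequality, $v^2+(\ell+x)^2\le(1+\ell^2)(2+x^2)$. Also

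$$\frac{v^4}{v^2+(\ell+x)^2}\le\frac{v^4}{v^2+\ell^2}\le\frac1{1+\ell^2}.$$

The expectation in the lemma is therefore at least $(2/45-1/25)/(1+\ell^2)>0$. □

The third lemma is a form of Blyth's (1951) method for a critical case. It is analogous to the admissibility of the usual estimator in two dimensions (Stein 1956).

**Lemma A.3** *For $n=1,2,\dots$ let $P_n$ be a joint law of $\theta$ and the data, with $E_n(Y-\theta)^2<\infty$. Let a statistic $U$ have density $f_n$ with respect to a fixed $\sigma$-finite measure $\lambda$, and put $\beta_n(U)=E_n(Y-\theta\mid U)$. Suppose that $n^2f_n$ converges pointwise to a positive constant and that*

$$f_n\le Cn^{-2},\qquad E_n\beta_n^2\le Cn^{-2},\qquad|\beta_n|f_n\le Cn^{-3}.$$

*If $Y-\psi(U)$ has nonnegative gain under every $P_n$, then $\psi=0$ almost everywhere $(\lambda)$.*

Proof. The hypothesis implies $E_n\psi^2<\infty$ and

$$E_n\psi^2\le2E_n\psi\beta_n,\qquad\text{hence}\qquad E_n\psi^2\le4E_n\beta_n^2 .\tag{A.1}$$

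So $n^2\int\psi^2f_n\,d\lambda\le4C$, and Fatou's lemma shows that $\psi\in L^2(\lambda)$.

The functions $u_n=n^2\beta_nf_n$ satisfy $\int u_n^2\,d\lambda\le C^2$ and $\sup|u_n|\le C/n$. Since $L^1\cap L^2$ is dense in $L^2$, they converge weakly to zero in $L^2(\lambda)$. By (A.1),

$$n^2\int\psi^2f_n\,d\lambda\le2\int\psi u_n\,d\lambda\to0 .$$

A second use of Fatou's lemma finishes the proof. □

**Lemma A.4** *Let $t_1,\dots,t_m$ be independent, with $t_i=\pm b_i$, $b_i>0$, and $p_i=P(t_i>0)\le\frac12$. Put $S=\sum t_i$. Then*

$$ES_+^2\le2E\Big\{I(S>0)\sum_i(t_i)_+^2\Big\}.$$

Proof. Put $S_i=S-t_i$. Since $1-p_i\ge p_i$,

$$Et_iS_+\le b_ip_i\,E\{(S_i+b_i)_+-(S_i-b_i)_+\}\le2b_i^2p_i\,P(S_i+b_i>0).$$

The last expression equals $2E\{(t_i)_+^2I(S>0)\}$. Now sum over $i$. □

### PROOF OF THEOREM 4.1

**1. Domination when $m\ge3$ and $\kappa>1$.**

Translate the data and $a$ so that $\theta=0$. Write $\delta_a=Y-\psi$ and $c_0=q/32$. Then $0\le\psi\le c_0v/2$, so the gain is finite.

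If $a\ge0$, then $\psi\le Y$ whenever $\psi>0$. The gain is therefore at least $E\psi^2$, which is positive when all densities are positive.

Now let $a=-\ell<0$, and let $F$ be as in Lemma A.1. For $t>0$ put

$$\omega(t)=\frac{c_0v^2t}{v^2+t^2},\qquad B(t)=\omega(t)F(t/2),$$

and let both functions vanish for $t\le0$. Put $x=|Y|$ and $t_\pm=\ell\pm x$. By symmetry, the sign of $Y$ is fair given $(x,v)$. The conditional gain given $(x,v)$ is thus

$$\Gamma=x\{B(t_+)-B(t_-)\}-\tfrac12\{\omega(t_+)B(t_+)+\omega(t_-)B(t_-)\}.$$

We first bound the linear term. The function $t\omega(t)$ is increasing. By Lemma A.1, $B(t)/t^{\kappa-1}$ is therefore nondecreasing on $(0,2\ell]$. If $x<\ell$, this gives

$$B(t_-)\le(t_-/t_+)^qB(t_+)\le(1-2qx/t_+)B(t_+).$$

If $x\ge\ell$, then $B(t_-)=0$. In both cases,

$$B(t_+)-B(t_-)\ge\frac{qx}{t_+}B(t_+).$$

For the quadratic term, use $t\omega(t)\le c_0v^2$, $\omega(t)\le c_0v/2$ and $t_+=t_-+2x$. These give

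$$t_+\{\omega(t_+)+\omega(t_-)\}\le2c_0v^2+c_0xv\le\tfrac12c_0(5v^2+x^2).$$

Since $B(t_-)\le B(t_+)$, we conclude that

$$\Gamma\ge\frac{B(t_+)}{t_+}\,\frac q{128}\,(127x^2-5v^2)\ge\frac{127qc_0}{128}\,F\Big(\frac{\ell+x}2\Big)\,\frac{v^2(x^2-v^2/25)}{v^2+(\ell+x)^2}.\tag{A.2}$$

Now condition on $b_i=|X_i|/m$, $i=1,\dots,m$. Then $x$ and $v$ have the form in Lemma A.2. The quantity $x^2-v^2/25$ is an increasing function of $x$. It changes sign at a point $x_0>0$ that depends only on the $b_i$.

Since $F$ is nondecreasing, the right side of (A.2) does not increase when $F((\ell+x)/2)$ is replaced by $F((\ell+x_0)/2)$. After this replacement its conditional expectation is nonnegative, by Lemma A.2. It is positive if the $Z_i$ have positive densities.

The gain is thus always nonnegative, and it is positive when all densities are positive. Every model contains such a point, for instance the one where all observations are $\mathcal N(\theta,1)$.

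**2. Admissibility when $\kappa\le1$.**

Let $Y-\psi$ have nonnegative gain throughout the model. We show that $\psi=0$ Lebesgue almost everywhere. As all observations have densities, this proves admissibility.

Increasing the $\kappa_i$ shrinks the model, so we may assume $\kappa=1$. We use only normal target samples for which $Y\sim\mathcal N(\theta,1)$. The residual vector $V=(X_i-Y)_i$ is then independent of $(Y,Z)$ and has a fixed law.

Fix $K>0$ and define $P_n$ as follows. Give $\theta$ the density

$$p_n(\theta)=n^{-1}\cos^2(\pi\theta/2n),\qquad|\theta|\le n .$$

Take the $Z_i$ independent of $\theta$. If $\kappa_i=0$, let $Z_i$ be standard normal. If $\kappa_i>0$, let it have distribution function

$$G_i(z)=\Big(\frac{z+K}{n+K}\Big)^{\kappa_i},\qquad-K\le z\le n .$$

We check that this law has relevance $\kappa_i$ for every $\theta\le n$. Its density on $(-K,n)$ is $\kappa_iG_i(z)/(z+K)$. For $z$ in that interval and $a<z$,

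$$\frac{G_i(z)-G_i(a)}{z-a}\le\frac{G_i(z)}{z+K}.$$

This is clear for $a\le-K$, and it follows from concavity for $a>-K$. For $z\le-K$ both sides of (2.1) vanish. Hence (2.1) holds, and $P_n$ is a mixture of distributions in the model.

Take $U=(Y,Z,V)$. Let $\lambda$ be the product of the following measures:

* Lebesgue measure for $Y$;
* $\kappa_i(z+K)^{\kappa_i-1}I(z>-K)\,dz$ for each $Z_i$ with $\kappa_i>0$;
* the laws of the remaining $Z_i$ and of $V$.

Put $h_n=\phi*p_n$, where $\phi$ is the standard normal density. Because $\sum\kappa_i=1$,

$$f_n=\frac{h_n(y)}{n+K}\,I(z_i<n\text{ whenever }\kappa_i>0),\qquad\beta_n=-\frac{h_n'(y)}{h_n(y)}.$$

We have $nh_n\le1$ and $nh_n(y)\to1$ for each $y$. Also $|h_n'|\le\sup|p_n'|=\pi/(2n^2)$. The Cauchy–Schwarz inequality gives

$$E_n\beta_n^2=\int\frac{h_n'^2}{h_n}\le\int\frac{p_n'^2}{p_n}=\frac{\pi^2}{n^2}.\tag{A.3}$$

Lemma A.3 shows that $\psi=0$ almost everywhere on $\{\min z_i>-K\}$. Now let $K\to\infty$.

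**3. Admissibility when $m\le2$.**

Again let $Y-\psi$ have nonnegative gain throughout the model. Fix $\eta$ and let the $Z_i$ be i.i.d. $\mathcal N(\eta,1)$. They have relevance 1 for every $\theta\le\eta$.

For $u\in\mathbb R^m$ and $s>0$, let $E_u$ denote expectation when $X\sim\mathcal N(u,s^2I)$. If all coordinates of $u$ equal one value $t\le\eta$, this is a point of the model. The triangle inequality then gives

$$E_u\psi^2\le4s^2 .\tag{A.4}$$

Let $m=2$ and let $u_1\ne u_2$ both be at most $\eta$. Consider the target distribution $\frac12\mathcal N(u_1,s^2)+\frac12\mathcal N(u_2,s^2)$. It is symmetric about $\theta=(u_1+u_2)/2$. Put $d=|u_1-u_2|/2$.

The gain is the average of $E_w\{2(Y-\theta)\psi-\psi^2\}$ over the four points $w\in\{u_1,u_2\}^2$. By (A.4), each of the two terms with $w_1=w_2$ is at most $4s(d+s)$. For the other two, $E_w(Y-\theta)^2=s^2/2$, so each is at most $s^2-\frac12E_w\psi^2$. As the gain is nonnegative, $E_u\psi^2\to0$ as $s\to0$.

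Thus, for $m=1$ and $m=2$, we have $E_u\psi^2\to0$ for almost all $u\in(-\infty,\eta]^m$. Put $H(u)=E\min\{1,\psi(u,Z)^2\}$. The convolution of $H$ with $\mathcal N(0,s^2I)$ is at most $E_u\psi^2$ at $u$, and it tends to $H$ almost everywhere. Therefore $\psi=0$ almost everywhere on $(-\infty,\eta]^m\times\mathbb R^k$. Let $\eta\to\infty$. □

### PROOF OF THEOREM 4.2

Take $\sigma=1$. Part 2 of the preceding proof uses only normal targets with this variance, so it proves admissibility for $\kappa\le1$.

Let $\kappa>1$, take $\theta=0$, and write $\delta_a^N=Y-\psi$. On $\{L\le a\}$ we have $\psi=0$. On $\{L>a,\ M>0\}$ we have $0\le\psi\le(Y-M)_+$, because $c<A$. There $2Y\psi-\psi^2\ge\psi^2$, and the conditional gain is positive.

It remains to consider the event $\{L>a,\ M\le0\}$, when it has positive probability. Then $a=-\ell<0$. We condition on this event for the rest of the calculation.

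Put $\mu=-M\in[0,\ell)$ and $\bar F(x)=P(\mu>x)=F(\ell-x)/F(\ell)$. By Lemma A.1,

$$\bar F(w)\le\bar F(x)\Big(\frac{\ell-w}{\ell-x}\Big)^\kappa,\qquad0\le x\le w<\ell .$$

Integrate over $w$, and put $D=(\kappa-1)/(\kappa+1)$. For $0\le x<\ell$ this yields

$$E(\mu-x)_+\le\bar F(x)\,\frac{\ell-x}{\kappa+1},\qquad c\,E(\mu-x)_+^2\le\bar F(x)\,D\,(\ell-x)^2 .\tag{A.5}$$

At $Y=y$ we have $\psi=cs_+/(A+T^2)$, where $s=y+\mu$ and $T=y+\ell$. By Stein's identity the gain is $E(2\psi'-\psi^2)$. This equals

$$c\int\frac{N(y)}{(A+T^2)^2}\,\phi(y)\,dy,\qquad N(y)=E\big[I(s>0)\{2(A+T^2)-4Ts-cs^2\}\big],\tag{A.6}$$

the last expectation being over $\mu$.

For $y\le-\ell$, $N(y)=0$. For $-\ell<y\le0$, apply (A.5) with $x=-y$. Since $2-4/(\kappa+1)-D=D$, we get

$$N(y)\ge\bar F(-y)\,(2A+DT^2)\ge0 .$$

For $y>0$, apply (A.5) with $x=0$ and expand. This gives

$$N(y)\ge N_0(y):=2A-(c+2)y^2-\frac{2(c+2)}{\kappa+1}\,\ell y+D\ell^2 .$$

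Both $N_0(y)$ and $\{A+(y+\ell)^2\}^{-2}$ decrease on $y>0$. By Chebyshev's inequality, (A.6) is positive if $EN_0(|Y|)>0$. Using $E|Y|=\sqrt{2/\pi}$ and minimizing over $\ell$, we find

$$EN_0(|Y|)\ge2A-(c+2)-\frac{2(c+2)^2}{\pi(\kappa^2-1)}.\tag{A.7}$$

Here $2(c+2)=\kappa^2+\kappa+2$. This is at most $3(\kappa+1)$ when $1<\kappa\le2$, and at most $3(\kappa^2-1)$ when $\kappa\ge2$. In both cases $2(c+2)\le3(\kappa^2-1)/q$. The last term of (A.7) is therefore at most $3A/\pi<A$. Since also $c+2\le A$, the right side of (A.7) is positive.

So the unconditional gain is nonnegative, and it is positive whenever $P(L>a)>0$.

For minimaxity, give $\theta$ the prior $p_n$ and let the $Z_i$ be i.i.d. $\mathcal N(n,1)$. By (A.3) the Bayes risk is at least $1-\pi^2/n^2$. The minimax value is therefore 1, which is the MSE of $Y$. □

### PROOF OF THEOREM 4.3

1. Ties among the $Z_i$ have probability zero. Split the gain according to the index $j$ of the smallest $Z_i$, and condition on $Z_j=a$. The gain of $\delta_L$ becomes

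$$\sum_{j=1}^k\int\Gamma_j(a)\,g_j(a)\,da .$$

Here $g_j$ is the density of $Z_j$. The quantity $\Gamma_j(a)$ is the gain of $\delta_a$ computed from $(Z_i)_{i\ne j}$, with $\kappa-1$ in place of $\kappa$. The condition $a<\min_{i\ne j}Z_i$ in that estimator is exactly the condition that $Z_j$ is smallest.

The observations $(Z_i)_{i\ne j}$ have total relevance at least $\kappa-1>1$. By Theorem 4.1, each $\Gamma_j(a)$ is nonnegative, and it is positive when all densities are positive. The same argument applies to $\delta_L^N$, by the proof of Theorem 4.2.

2. If $k=1$, then $\kappa\le1$ and $Y$ is admissible. Let $k=2$, and use a normal target with $\sigma=1$ and residual vector $V$. An equivariant estimator has the form $Y-\psi(W,V)$, where $W=(Z_1-Y,Z_2-Y)$.

Under $P_n$ let $\theta=0$, and let $Z_1,Z_2$ be i.i.d. $\mathcal N(0,n^2)$. Both have relevance 1. Apply Lemma A.3 to $U=(W,V)$, with $\lambda$ the product of Lebesgue measure and the law of $V$.

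The density $f_n$ is that of a centred bivariate normal law with covariance $\Sigma_n=n^2I+\mathbf 1\mathbf 1'$, and

$$\beta_n=-\frac{w_1+w_2}{n^2+2}=(\partial_1+\partial_2)\log f_n .$$

Since $\Sigma_n/n^2$ has a positive definite limit, $n^2f_n$ is bounded and tends pointwise to a positive constant. For the same reason,

$$|\nabla f_n|\le Cn^{-3},\qquad E_n|\nabla\log f_n|^2=\operatorname{tr}\Sigma_n^{-1}\le Cn^{-2}.\tag{A.8}$$

Lemma A.3 shows that nonnegative gain forces $\psi=0$ almost everywhere. □

### PROOF OF THEOREM 4.4

Take $\sigma=1$, and suppose that $Y-\psi$ has nonnegative gain throughout the model.

1. Under $P_n$ let $\theta\sim\mathcal N(0,n^2)$, $\eta=\theta$ and $\tau=n$. Then $(Y,Z_1)$ is centred normal with covariance

$$\Sigma_n=\begin{pmatrix}n^2+1&n^2\\n^2&2n^2\end{pmatrix},$$

and $\beta_n=-\partial_y\log f_n$. Again $\Sigma_n/n^2$ has a positive definite limit, so (A.8) holds. Lemma A.3, with $U=(Y,Z_1,V)$, gives $\psi=0$ almost everywhere.

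2. Give $\theta$ the prior $p_n$. Let the $Z_i$ be i.i.d. from $\frac12\mathcal N(0,1)+\frac12\mathcal N(2n,1)$, which is symmetric about $n\ge\theta$. The argument for (A.1), together with (A.3), gives $E_n\psi^2\le4\pi^2/n^2$.

The density of $(Y,Z)$ is at least $2^{-k}h_n(y)\prod\phi(z_i)$, and $nh_n\to1$. Multiply the bound on $E_n\psi^2$ by $n$ and apply Fatou's lemma. This gives $\psi=0$ almost everywhere. □

### PROOF OF THEOREM 4.5

Take $\sigma_1=1$. Put $t_i=X_i-Z_i$, $S=\sum t_i$ and $Q=\sum t_i^2$. Then $\delta^*=Y-\psi$ with

$$\psi=\frac{m-4}m\,\frac{S_+}Q .$$

1. The vector $t$ has a bounded, everywhere positive density, so $E(1/Q)<\infty$. Both $\psi^2$ and the partial derivatives of $\psi$ are bounded by constant multiples of $1/Q$. Stein's identity, applied to each $X_i$, gives

$$E(Y-\theta)\psi=\frac{m-4}{m^2}\,E\Big\{I(S>0)\Big(\frac mQ-\frac{2S^2}{Q^2}\Big)\Big\}.$$

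The gain is therefore

$$\frac{m-4}m\,E\Big\{I(S>0)\,\frac{2Q-S^2}{Q^2}\Big\}.\tag{A.9}$$

A convolution of two symmetric unimodal densities is symmetric and unimodal (Wintner 1938). So the density of $t_i$ is symmetric and unimodal about $\theta-\eta_i\le0$. Given $|t_1|,\dots,|t_m|$, the signs of the $t_i$ are consequently independent, and each is positive with probability at most $\frac12$.

Under this conditioning $Q$ is fixed. Lemma A.4 shows that (A.9) is at least

$$\frac{2(m-4)}m\,E\Big\{\frac{I(S>0)}{Q^2}\sum_it_i^2\,I(t_i<0)\Big\}>0 .$$

2. The weight $\hat\alpha=(m-4)/Q$ tends in probability to $1/(1+\sigma_2^2)$. The pair $\sqrt m\,(Y-\theta,\bar Z-\theta)$ converges in law to $(Y_1,Y_2)$. Its second moments converge as well, so its squared norm is uniformly integrable.

It remains to show that $m\psi^2=\hat\alpha^2m(Y-\bar Z)_+^2$ is uniformly integrable. On $\{Q\ge m/2\}$ we have $\hat\alpha\le2$, which is enough. On the complement, $S^2\le mQ$ gives $m\psi^2\le m^2/Q$.

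Given $Z$, the variable $Q$ is noncentral chi-square with $m$ degrees of freedom, and so is stochastically at least as large as $\chi_m^2$. The function $u^{-1}I(u<m/2)$ is nonincreasing. Hence

$$E\{m\psi^2I(Q<m/2)\}\le\frac{m^2}{m-2}\,P(\chi^2_{m-2}<m/2)\to0 .$$

The stated limit follows. □
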